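# Monotone Variant Variational Inequalities with d Moving Weak Directions: Evaluation Bounds Polynomial in d, L/μ and log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the variant variational inequality

$$Q(u^*)\in\Omega,\qquad (v-Q(u^*))^Tu^*\ge 0,\qquad \forall v\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is closed and convex, $Q$ is monotone and $L$-Lipschitz, and some solution has norm at most $R$. Suppose that almost everywhere the symmetric part of the Jacobian of $Q$ has at most $d$ eigenvalues below $\mu\in(0,L]$. These eigenvalues may vanish, and their directions are unknown and may change from point to point. We give a deterministic method that reaches residue $\varepsilon$ with $O((d+1)^4(L/\mu)\log^5(R/\varepsilon))$ evaluations of $Q$, whatever the dimension. A randomized variant needs only the first power of $\log(R/\varepsilon)$, at the price of factors polynomial in $d$ and $\log n$ and one factor $\log\log(R/\varepsilon)$. Only evaluations of $Q$ are counted, and auxiliary computations with known convex data are assumed exact.

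*Key words:* Variant variational inequality, strong monotonicity, cutting planes, power method, oracle complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $Q:\mathbb R^n\to\mathbb R^n$. The variant, or inverse, variational inequality asks for a point $u$ with

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega. \tag{1}$$

For any $\beta>0$ its solutions are the zeros of the residue

$$r(u,\beta):=\frac1\beta\big(Q(u)-P_\Omega[Q(u)-\beta u]\big).$$

He [8] proved that the iteration $u\mapsto u-r(u,\beta)$ converges linearly for suitable $\beta$ if $Q$ is $L$-Lipschitz and strongly monotone with modulus $\alpha$. His estimate gives $O((L/\alpha)^2\log(1/\varepsilon))$ iterations, and he warned that the conditions are strict and that small examples can make the method very slow. In applications $Q(u)$ is the observed response of a system to a control $u$ (see [9]), so evaluations of $Q$ are the natural measure of cost.

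Three general bounds are available today. Extragradient methods need $O((L/\alpha)\log(1/\varepsilon))$ evaluations [16], which is optimal for deterministic methods in high dimension [17]. Without strong monotonicity the cost is a power of $1/\varepsilon$; see [4] for nearly optimal bounds and [15] for recent work on (1). Cutting plane methods have a logarithmic cost in $1/\varepsilon$, but it is multiplied by at least $n$ (see [13]). None of these bounds improves when strong monotonicity fails in only a few directions.

For symmetric linear equations the situation is much better, because the conjugate gradient method pays only a logarithmic price for each small outlying eigenvalue [1]. The published nonlinear analogues known to us rely on a fixed splitting of the space. They assume either a known block of low dimension [5,6], or an unknown decomposition into parts that do not interact [10].

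In this paper we show that no splitting is needed. We assume only that every $k$-dimensional disc has one diameter along which the problem is strongly monotone with modulus $\mu$ (Definition 1). Up to a factor 2 in $\mu$, this holds with $k=2d+1$ under the eigenvalue condition of the abstract. With $H=\lceil\log_2(R/\varepsilon)\rceil$, we find a point satisfying $\|r(x,2L)\|\le\varepsilon$ deterministically with

$$O\big(k^4\,(L/\mu)\,H^5\big)$$

evaluations (Theorem 2), and with probability $1-\eta$ with

$$O\Big(k^4\,(L/\mu)\,H\,\log^5(2n)\,\big[k\log(2n)+\log(H/\eta)\big]\Big)$$

evaluations (Theorem 3). The exponents do not depend on $k$.

Several tools are borrowed. We use the extragradient inequality of [12], Grünbaum's theorem [7], and the accuracy certificates of [13]. Extragradient steps are also combined with deep cuts in [11]. Our renormalized iteration is related to the modified perceptron algorithm [2], and our volume count resembles the analysis of greedy reduced bases [3]. The new element is a rule for selecting directions, which makes information obtained at different places and scales comparable.

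Throughout, $Q$ is monotone and $L$-Lipschitz on $\mathbb R^n$, (1) has a solution $u^*$ with $\|u^*\|\le R$, and $0<\varepsilon\le R/2$. The set $\Omega$ and the numbers $L,R,k,\mu$ are known. Centroids and minimizers of known convex functions are computed exactly and are not counted. The norm is Euclidean, $B_a$ is the closed ball of radius $a$ about the origin, and the constants in $O(\cdot)$ are absolute.

## 2. Motivation and the Method

Let $h(u):=\sup\{-v^Tu\mid v\in\Omega\}$. This is a closed convex function, and $-v\in\partial h(u)$ exactly when $v$ minimizes $v^Tu$ over $\Omega$. Hence $u^*\in\operatorname{dom}h$ solves (1) if and only if

$$(y-u^*)^TQ(u^*)+h(y)-h(u^*)\ge0,\qquad\forall y. \tag{2}$$

For the same reason, the point $\tilde u=u-r(u,\beta)$ satisfies

$$(y-\tilde u)^T\big(Q(u)-\beta r(u,\beta)\big)+h(y)-h(\tilde u)\ge0,\qquad\forall y. \tag{3}$$

**Definition 1.** *Let $k\ge1$ and $0<\mu\le L$. Problem (1) is* strongly monotone of order $k$ *with modulus $\mu$ if every closed $k$-dimensional disc in $B_{2R}\cap\operatorname{dom}h$ has a diameter $[u-e,u+e]$ such that*

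$$e^T\big(Q(u+e)-Q(u-e)\big)+h(u+e)+h(u-e)-2h(u)\ge2\mu\|e\|^2. \tag{4}$$

The contribution of $h$ is nonnegative, so ordinary strong monotonicity of $Q$ gives order 1. Except in Lemma 1, we assume Definition 1, and we fix

$$\nu:=\frac{\mu}{10^5k^2},\qquad\sigma:=\frac1{900}.$$

**Definition 2.** *A* cut *is a pair $(x,A)$ of the form*

$$x=\sum_i\theta_iz_i,\qquad A(y)=\sum_i\theta_i\big[(z_i-y)^TQ(z_i)+h(z_i)\big]-h(y),$$

*with finitely many $z_i\in\operatorname{dom}h$ and weights $\theta_i\ge0$ of sum 1.*

The function $A$ is concave and upper semicontinuous, and a convex combination of cuts is a cut. Monotonicity of $Q$ and convexity of $h$ give, for $y\in\operatorname{dom}h$ and any second cut $(x',A')$,

$$A(y)\ge(x-y)^TQ(y)+h(x)-h(y),\qquad A(x')+A'(x)\ge0. \tag{5}$$

In particular $A(x)\ge0$, and $A(u^*)\ge0$ by (2).

Our aim is a cut that is small on a given domain. The *data* are a compact convex set $K\subset B_{2R}$ that meets $\operatorname{dom}h$, a subspace $S_0$, and numbers $D\ge\rho>0$ such that $\operatorname{dist}(y,S_0)\le D$ on $K$.

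The basic operation uses cutting planes along a subspace $S\supset S_0$ and makes a proximal step across it. Let $\Pi$ be the orthogonal projector onto $S$, let $P=I-\Pi$, and let $B_S$ be the unit ball of $S$.

**Reduced step with input $v\perp S$**

Put $\psi(y)=\frac\nu2\|Py-v\|^2$, $\delta=\sigma\nu\rho^2/8$ and $W_0=K$. Let $\operatorname{prox}(b)$ be the minimizer over $K$ of $h+(1-\sigma)\psi+\frac L2\|\cdot-b\|^2$. For $j=1,2,\dots$ do the following.

a) Let $c_j$ be the centroid in $S$ of $C_{j-1}:=\Pi W_{j-1}+\frac\rho2B_S$. From $u_0=c_j+v$ make $\lceil L/(\sigma\nu)\rceil$ steps

$$z_i=\operatorname{prox}(u_i-Q(u_i)/L),\qquad u_{i+1}=\operatorname{prox}(u_i-Q(z_i)/L).$$

Let $(x_j,A_j)$ be the cut with equal weights on these $z_i$, and put

$$G_j(y):=A_j(y)+(1-\sigma)\psi(x_j)-\psi(y).$$

b) If no $y\in K$ has $G_i(y)>4\delta$ for all $i\le j$, leave the loop. Otherwise put $W_j=\{y\in W_{j-1}\mid G_j(y)\ge\delta\}$.

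When the loop ends, some convex combination of the concave functions $G_i$ is at most $4\delta$ on $K$, by the theorem of the alternative [14, Theorem 21.1]. Let $(x,A)$ be the same combination of the cuts, and let $y^+$ maximize $A-\psi$ over $K$. Return $(x,A,p)$ with $p=Py^+$.

It would be natural to add $x$ to $S$ and repeat. However, later points may lie far away, where the weak directions are different, and nothing then bounds the old cut at the new points. We therefore accept a point only after the slope of its cut has been cancelled by other cuts of the same scale. The cancellation is a nonlinear power iteration. If it fails, it supplies a new candidate of at least twice the scale.

**Subspace method**

*Step 0.* Put $S=S_0$ and $\ell=\lceil\log_2(64D/\rho)\rceil$.

*Step 1.* Make a reduced step with input $v=0$. Its input and output form the *candidate* $(v,x,A,p)$.

*Step 2.* Put $s=\max\{\rho,8\|p\|\}$ and $g_0=p-v$. For $i=1,\dots,\ell$, as long as $g_{i-1}\ne0$, put

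$$\lambda_i=\|g_{i-1}\|/s,\qquad v_i=g_{i-1}/\lambda_i,$$

and make a reduced step with input $v_i$, obtaining $(x_i,A_i,p_i)$. If $\|p_i\|>s/4$, take $(v_i,x_i,A_i,p_i)$ as the candidate and restart Step 2. Otherwise put $g_i=\lambda_ip_i$.

*Step 3.* If $s=\rho$, stop and output the convex combination of $(x,A)$ and the $(x_i,A_i)$ with weights proportional to $1,\lambda_1,\lambda_2,\dots$. Otherwise *accept* $x$, replace $S$ by $\operatorname{span}(S\cup\{x\})$, and go to Step 1.

## 3. Some Lemmas

The first lemma connects Definition 1 with the Jacobian.

**Lemma 1.** *Let $0<\mu\le L$. Suppose that at almost every point of a neighbourhood of $B_{2R}$ the symmetric part of $Q'$ has at most $d$ eigenvalues below $\mu$. Then (1) is strongly monotone of order $2d+1$ with modulus $\mu/2$.*

Proof. Take a disc of dimension $k=2d+1$ with centre $u$ and radius $\omega$, parallel to a subspace $E$. The eigenvalues of the symmetric part of $Q'$ are nonnegative, and the trace of $Q'$ on $E$ is at least the sum of the $k$ smallest. Thus this trace is at least $(d+1)\mu\ge k\mu/2$ almost everywhere near $B_{2R}$. The same bound holds everywhere on the disc for a sufficiently fine mollification of $Q$.

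Apply the divergence theorem in the disc and pass to the limit. The mean of $e^TQ(u+e)$ over $\{e\in E\mid\|e\|=\omega\}$ is at least $\mu\omega^2/2$. Hence some such $e$ has $e^T(Q(u+e)-Q(u-e))\ge\mu\omega^2$. ∎

**Lemma 2.** *Let $K\supset u^*+B_\varepsilon$, and let $(x,A)$ be a cut with $x\in K$ and $A\le L\varepsilon^2/2$ on $K$. Then $\|r(x,2L)\|\le\varepsilon$.*

Proof. Write $r=r(x,2L)$ and suppose that $\theta:=\varepsilon/\|r\|<1$. By (3),

$$r^TQ(x)+h(x)-h(x-r)\ge2L\|r\|^2.$$

For $y=x-\theta r$, it follows from (5), the convexity of $h$ and the Lipschitz condition that

$$A(y)\ge2\theta L\|r\|^2-\theta^2L\|r\|^2\ge L\varepsilon\|r\|>L\varepsilon^2.$$

Since $A$ is concave and $A(u^*)\ge0$, we have $A>L\varepsilon^2/2$ at $(y+u^*)/2$. But this point is the midpoint of $x$ and $u^*-\theta r$, so it lies in $K$, a contradiction. ∎

Definition 1 enters the analysis only through the next lemma.

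**Lemma 3.** *Let $(x^j,A^j)$, $j=0,\dots,k$, be cuts with $x^j\in B_{2R}$, and let $s>0$. If every $A^j$ is at most $5\nu s^2$ on $X=\operatorname{conv}\{x^0,\dots,x^k\}$, then one of the $x^j$ lies within $s/32$ of the affine hull of the others.*

Proof. We may assume that $X$ is a nondegenerate simplex. By (5) and the convexity of $h$,

$$(z-y)^TQ(y)+h(z)-h(y)\le5\nu s^2,\qquad\forall y,z\in X. \tag{6}$$

Let the disc inscribed in $X$ have centre $u$ and radius $2\omega$. Choose $e$ as in (4) for the concentric disc of radius $\omega$. Add the two inequalities (6) with $(y,z)=(u\pm e,u\pm2e)$, and use

$$h(u\pm2e)-h(u\pm e)\ge h(u\pm e)-h(u).$$

This gives $2\mu\omega^2\le10\nu s^2$. The reciprocal of the inradius of a simplex is the sum of the reciprocals of its altitudes. So the smallest altitude is at most

$$2(k+1)\omega\le4ks\sqrt{5\nu/\mu}\le s/32.\qquad∎$$

**Lemma 4.** *Let $y_1,\dots,y_J\in B_D$ and $0<b\le b_j\le2D$. Suppose that*

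*i) for $j\ge2$, the distance from $y_j$ to the affine hull of $y_1,\dots,y_{j-1}$ is at least $b_j$;*

*ii) in every set of $k+1$ of these points, one lies within $\frac12\max b_j$ of the affine hull of the other $k$, the maximum being taken over that set.*

*Then $J\le k\log_2(4D/b)$.*

Proof. We may assume $J>k$. For $m$ affinely independent points, let $\operatorname{Vol}$ be $(m-1)!$ times the volume of their convex hull. Deleting a point divides $\operatorname{Vol}$ by the distance from that point to the affine hull of the rest. By i), the whole family has $\operatorname{Vol}\ge(2D)^{-1}\prod_jb_j$.

Now rank the points so that $b_{(1)}\le\dots\le b_{(J)}$. For $i=k+1,\dots,J$ in turn, exactly $k+1$ points of rank at most $i$ remain, and we delete the one given by ii). Its distance to the affine hull of all the other remaining points is at most $b_{(i)}/2$. The last $k$ points have $\operatorname{Vol}\le(2D)^{k-1}$. Therefore

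$$\frac1{2D}\prod_{j=1}^Jb_j\le(2D)^{k-1}\prod_{i=k+1}^J\frac{b_{(i)}}2,$$

and so $2^{J-k}\le(2D/b)^k$. ∎

**Lemma 5.** *A reduced step ends after a finite number $T$ of passes, each using $O(k^2L/\mu)$ evaluations. With volumes taken in $S$,*

$$\operatorname{vol}(\tfrac\rho2B_S)\le\operatorname{vol}C_{T-1}\le \exp\big(-(T-1)/3\big)\operatorname{vol}C_0. \tag{7}$$

*Its output satisfies $x\in K$, $\|p\|\le D$, and*

$$A(y)\le\frac\nu2(\rho^2+\|v\|^2)+\nu(p-v)^Ty,\qquad\forall y\in K, \tag{8}$$

$$\|Px-p\|\le\frac1{29}(\rho+\|p\|+\|v\|). \tag{9}$$

Proof. Put $f=h+(1-\sigma)\psi$ and take $y\in K$. The optimality conditions of the two proximal problems give

$$\begin{aligned}
(u_{i+1}-y)^TQ(z_i)+f(u_{i+1})-f(y)&\le\tfrac L2\big(\|y-u_i\|^2-\|y-u_{i+1}\|^2-\|u_{i+1}-u_i\|^2\big),\\
(z_i-u_{i+1})^TQ(u_i)+f(z_i)-f(u_{i+1})&\le\tfrac L2\big(\|u_{i+1}-u_i\|^2-\|u_{i+1}-z_i\|^2-\|z_i-u_i\|^2\big).
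\end{aligned}$$

Adding them and using the Lipschitz condition, we get

$$(z_i-y)^TQ(z_i)+f(z_i)-f(y)\le\tfrac L2\big(\|y-u_i\|^2-\|y-u_{i+1}\|^2\big).$$

Average over $i$. Since $\psi$ is convex and $\|y-u_0\|^2=\|\Pi y-c_j\|^2+\|Py-v\|^2$, the result is

$$G_j(y)\le\frac{\sigma\nu}2\|\Pi y-c_j\|^2.$$

If $S=\{0\}$, this gives $T=1$, and all volumes are read as 1. Otherwise it shows that $\|\Pi y-c_j\|\ge\rho/2$ on $W_j$. Thus $C_j$ is a convex subset of $C_{j-1}$ whose interior does not contain $c_j$. By Grünbaum's theorem [7], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)\le\exp(-1/3)$ of its volume. Since $W_j$ is nonempty as long as the loop continues, termination and (7) follow.

Clearly $x\in K$ and $\|p\|\le D$. As $A$ is concave and $y^+$ maximizes $A-\psi$,

$$A(y)\le A(y^+)+\nu(p-v)^T(Py-p).$$

The choice of the convex combination gives $A(y^+)\le4\delta-(1-\sigma)\psi(x)+\psi(y^+)$. Hence

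$$A(y)\le4\delta-(1-\sigma)\psi(x)+\frac\nu2\big(\|Py-v\|^2-\|Py-p\|^2\big).$$

Expanding the squares gives (8). Taking $y=x$ and using $A(x)\ge0$ gives

$$\|Px-p\|^2\le\sigma(\rho^2+\|Px-v\|^2).$$

Thus $30\|Px-p\|\le\rho+\|Px-p\|+\|p\|+\|v\|$, which is (9). ∎

## 4. Convergence

**Theorem 1.** *Under Definition 1, the subspace method accepts at most $k\ell$ points and makes at most $4k\ell^3$ reduced steps. It outputs a cut $(x,A)$ with $x\in K$ and $A\le3\nu\rho^2$ on $K$. The same holds if a constant vector is added to $Q$.*

Proof. The argument does not use $u^*$, and (4) is unchanged by a constant shift. So the last assertion needs no separate proof.

*One round.* At a restart of Step 2 the new input has norm $s$, and the new scale exceeds $2s$. Hence every candidate satisfies $\|v\|\le s/2$ and $\|p\|\le s/8$ with its own scale $s$. Since $\rho\le s\le8D$, there are at most $\ell$ candidates, and at most $1+\ell^2$ reduced steps, before Step 3 is reached.

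Consider the run of Step 2 that is completed. We have $\|g_0\|\le5s/8$ and $\|g_i\|\le\|g_{i-1}\|/4$, so $\sum\lambda_i\le1$. By (8), the affine functions

$$\varphi(y)=\nu s^2+\nu(p-v)^Ty,\qquad\varphi_i(y)=\nu s^2+\nu(p_i-v_i)^Ty$$

majorize $A$ and $A_i$ on $K$. Their weighted slopes telescope, because $\lambda_i(p_i-v_i)=g_i-g_{i-1}$. The last $g_i$ is orthogonal to $S$ and has norm at most $4^{-\ell}s\le s^2/D$. Therefore

$$\varphi+\sum_i\lambda_i\varphi_i\le3\nu s^2\qquad\text{on }K. \tag{10}$$

If $s=\rho$, this proves the assertion about the output. If $s>\rho$, then $\|p\|=s/8$, and (9) gives

$$s/16\le\|Px\|\le s,\qquad\|Px_i\|\le s. \tag{11}$$

*Different rounds.* Let $x^1,x^2,\dots$ be the accepted points, and let $A^j,\varphi^j,s_j,P_j$ belong to the round in which $x^j$ is accepted. We claim that

$$\varphi^j(x^l)\le5\nu\max\{s_j,s_l\}^2\qquad\text{for all }j,l. \tag{12}$$

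The slope of $\varphi^j$ lies in the range of $P_j$ and has norm at most $\nu s_j$. For $l<j$ we have $P_jx^l=0$, and $\|P_jx^j\|\le s_j$. So (12) holds for $l\le j$.

Let $l>j$, and let $x_i,A_i,\varphi_i,\lambda_i$ be the auxiliary objects of round $j$. The subspaces increase, so $\|P_lx_i\|\le\|P_jx_i\|\le s_j$. By the second inequality of (5),

$$-\varphi_i(x^l)\le-A_i(x^l)\le A^l(x_i)\le\varphi^l(x_i)\le\nu s_l^2+\nu s_ls_j.$$

Substituting this into (10) proves (12).

*Counting.* Take any $k+1$ accepted points, and let $s$ be the largest of their scales. Since the $\varphi^j$ are affine, (12) gives $A^j\le\varphi^j\le5\nu s^2$ on the convex hull of these points. By Lemma 3, one of them lies within $s/32$ of the affine hull of the others.

Let $y_j$ be the projection of $x^j$ onto $S_0^\perp$, and put $b_j=s_j/16$ and $b=\rho/16$. Projection does not increase distances, so condition ii) of Lemma 4 holds. Condition i) follows from (11), because the subspace of round $j$ contains $S_0$ and $x^1,\dots,x^{j-1}$. Hence at most $k\log_2(64D/\rho)\le k\ell$ points are accepted. The number of reduced steps is at most $(k\ell+1)(1+\ell^2)\le4k\ell^3$. ∎

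**Theorem 2.** *If (1) is strongly monotone of order $k$ with modulus $\mu$, then the subspace method with $K=B_{2R}$, $S_0=\{0\}$, $D=2R$ and $\rho=\varepsilon$ finds $x$ with $\|r(x,2L)\|\le\varepsilon$ using*

$$O\Big(k^4\,\frac L\mu\,\log^5\frac R\varepsilon\Big)$$

*evaluations of $Q$.*

Proof. Since $3\nu\le L/2$, the bound on the residue follows from Theorem 1 and Lemma 2. We always have $\dim S\le k\ell$, so (7) gives $T\le1+3k\ell\ln(5R/\varepsilon)=O(k\ell^2)$. Multiply this by $4k\ell^3$ reduced steps and by $O(k^2L/\mu)$ evaluations per pass. ∎

In the setting of [8], the ratio $L/\alpha$ now appears only under the logarithm.

**Corollary 1.** *If in addition $Q$ is strongly monotone with modulus $\alpha>0$, then a point within $\varepsilon$ of $u^*$ is found with $O\big(k^4(L/\mu)\log^5(LR/(\alpha\varepsilon))\big)$ evaluations.*

Proof. Let $r=r(x,2L)$ and $\tilde x=x-r$. Adding (2) at $y=\tilde x$ and (3) at $y=u^*$ gives

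$$\alpha\|\tilde x-u^*\|^2\le(\tilde x-u^*)^T\big(Q(\tilde x)-Q(x)+2Lr\big)\le3L\|r\|\,\|\tilde x-u^*\|.$$

Thus $\|x-u^*\|\le4L\|r\|/\alpha$. Apply Theorem 2 with tolerance $\alpha\varepsilon/(4L)$. ∎

## 5. A Randomized Variant

To lower the power of $\log(R/\varepsilon)$, we keep $u^*$ in a shrinking tube around a subspace. Each call of the subspace method then has $D/\rho=O(n)$. Random shifts of $Q$ show in which directions the tube can be narrowed.

Fix $\eta\in(0,1)$ and put

$$H=\lceil\log_2(R/\varepsilon)\rceil,\quad\vartheta=\frac1{32\sqrt n},\quad J=k\log_2\frac4\vartheta,\quad q=3\Big\lceil J+\log_2\frac H\eta\Big\rceil.$$

Let $w_t=2^{-t}R$, $M_0=I$ and $K_0=B_R$. We construct symmetric matrices $M_t\succeq I$ and compact convex sets

$$K_t\subset\{y\mid y^TM_t^{-1}y\le w_t^2\}.$$

Let $E_t$ be the span of the eigenvectors of $M_t$ with eigenvalues greater than 4, and let $m_t=\dim E_t$. Then $K_t$ lies within $2w_t$ of $E_t$.

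**Stage $t=0,\dots,H-1$**

Write $w=w_t$, $\hat y=M_t^{-1/2}y/w$ and $\tau=\nu\vartheta^2w^2$. Start with $V=\{0\}$, and repeat the following $q$ times, or until $V=\mathbb R^n$.

Draw $\xi$ uniformly from the unit sphere of $V^\perp$. Run the subspace method for each of the two mappings $Q\mp(\tau/w)M_t^{-1/2}\xi$, with data

$$K=K_t,\qquad S_0=E_t,\qquad D=2w,\qquad\rho=\vartheta^2w.$$

If an output point $x$ has $\operatorname{dist}(\hat x,V)>\vartheta$, enlarge the subspace $V$ by one such $\hat x$.

After the repetitions, let $\Pi_V$ be the orthogonal projector onto $V$ and put

$$M_{t+1}=\tfrac18(7I+M_t)+8M_t^{1/2}\Pi_VM_t^{1/2}.$$

Let $K_{t+1}$ consist of those $y\in K_t$ that satisfy $y^TM_{t+1}^{-1}y\le w_{t+1}^2$ and $A(y)\ge0$ for every cut formed during the stage. Here each cut is recomputed with the unshifted $Q$.

**Final stage**

Run the subspace method for $Q$ with $K=K_H+B_\varepsilon$, $S_0=E_H$, $D=3\varepsilon$ and $\rho=\varepsilon$.

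If some $K_t$ misses $\operatorname{dom}h$, the method reports failure.

**Theorem 3.** *Let (1) be strongly monotone of order $k$ with modulus $\mu$, and put $\Lambda=\log_2(2n)$. With probability at least $1-\eta$, the randomized variant finds $x$ with $\|r(x,2L)\|\le\varepsilon$ using*

$$O\Big(k^4\,\frac L\mu\,H\,\Lambda^5\Big(k\Lambda+\log\frac H\eta\Big)\Big)$$

*evaluations of $Q$.*

Proof. *The solution is retained.* Suppose $u^*\in K_t$. Under the shift $-(\tau/w)M_t^{-1/2}\xi$, the function $A$ of a cut $(x,A)$ becomes $A(y)+\tau\xi^T(\hat y-\hat x)$. So by Theorem 1, the unshifted version of the output satisfies

$$A(y)+\tau\xi^T(\hat y-\hat x)\le3\nu\rho^2\le\vartheta\tau,\qquad\forall y\in K_t, \tag{13}$$

and similarly for $-\xi$. As $\|\hat y\|\le1$ on $K_t$, it follows that $A\le3\nu(\vartheta w)^2$ on $K_t$. Apply Lemma 3 with $s=\vartheta w$. Since $M_t\succeq I$, the vectors added to $V$ satisfy the assumptions of Lemma 4 with $D=1$ and $b_j=b=\vartheta$. Hence $\dim V\le J$.

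If a draw does not enlarge $V$, then (13) at $y=u^*$, for both signs, gives $|\xi^T\hat u^*|\le2\vartheta$. A coordinate of a uniform unit vector in dimension at most $n$ has absolute value at most $\theta$ with probability at most $\theta\sqrt n$. So whenever $\operatorname{dist}(\hat u^*,V)>1/8$, the next draw enlarges $V$ with conditional probability at least $1-16\vartheta\sqrt n=1/2$.

Let $Y=2^{-\dim V}$ if $\operatorname{dist}(\hat u^*,V)>1/8$, and $Y=0$ otherwise. Each draw multiplies the expectation of $Y$ by at most $3/4$. Hence the distance exceeds $1/8$ at the end of the stage with probability at most $2^J(3/4)^q\le\eta/H$.

If the distance is at most $1/8$, then

$$\frac{u^{*T}M_{t+1}^{-1}u^*}{w_{t+1}^2}\le\hat u^{*T}\big(\tfrac1{32}I+2\Pi_V\big)^{-1}\hat u^*\le\frac12+\frac{32}{64}=1.$$

Unshifted cuts are nonnegative at $u^*$, so $u^*\in K_{t+1}$. Thus $u^*\in K_H$ with probability at least $1-\eta$. We work on this event from now on. Theorem 1 and Lemma 2 show that the final output has the required residue.

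*The dimensions are small on average.* Let $M_t'=(7I+M_t)/8$. Comparing eigenvalues gives

$$1\le\det M_t'\le2^{-m_t}\det M_t.$$

Since $M_t\preceq8M_t'$ and $\dim V\le J$, we also have $\det M_{t+1}\le65^J\det M_t'$. Consequently

$$\sum_{t=0}^Hm_t\le7JH=O(k\Lambda H). \tag{14}$$

*The reduced steps are short on average.* Let $N_t$ be the least number of balls of radius $8w_t$ that cover $K_t$, so that $N_0=1$. Consider any reduced step of stage $t<H$, with $T$ passes and with subspace $S$ of dimension $m\le m_t+k\ell$. Here $\ell=O(\Lambda)$. Covering $C_0$ by $N_t$ balls of radius $9w$ gives

$$\operatorname{vol}C_0\le9^mN_t\operatorname{vol}(wB_S).$$

By the stopping rule there is $\bar y\in K_t$ with $G_j(\bar y)>4\delta$ for all $j<T$. The input has $\|v\|\le8D$, and the unshifted cuts are nonnegative on $K_{t+1}$. So on $K_{t+1}$ we have

$$G_j\ge-2\tau-\frac\nu2(9D)^2\ge-164\nu w^2.$$

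Put $\gamma=\delta/(164\nu w^2)=\sigma\vartheta^4/1312$. By concavity, $G_j\ge4(1-\gamma)\delta-\delta\ge\delta$ on $(1-\gamma)\bar y+\gamma K_{t+1}$ for all $j<T$. This set therefore lies in $W_{T-1}$. Since $\gamma w\le\rho/2$, the set $C_{T-1}$ contains a translate of $\gamma(\Pi K_{t+1}+wB_S)$.

Take a maximal subset of $\Pi K_{t+1}$ with mutual distances greater than $2w$. The balls of radius $w$ about its points are disjoint. The balls of radius $4w=8w_{t+1}$ about them cover $K_{t+1}$, because $K_{t+1}$ lies within $2w$ of $S$. Hence

$$\operatorname{vol}C_{T-1}\ge\gamma^mN_{t+1}\operatorname{vol}(wB_S).$$

By (7), every reduced step of stage $t$ satisfies

$$1\le T\le T_t:=1+3\ln\frac{N_t}{N_{t+1}}+3(m_t+k\ell)\ln\frac9\gamma.$$

Now sum over $t$. The logarithms of the $N_t$ telescope, and $\ln(9/\gamma)=O(\Lambda)$. Using (14), we obtain

$$\sum_{t<H}T_t+3\ln N_H=O(k\Lambda^2H). \tag{15}$$

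Each stage makes at most $8qk\ell^3$ reduced steps. So stages $0,\dots,H-1$ together make $O(qk^2\Lambda^5H)$ passes.

In the final stage $\ell=8$, and there are $O(k)$ reduced steps. There $C_0$ is covered by $N_H$ balls of radius $10\varepsilon$. By (7), (14) and (15), each of these steps makes $O(\ln N_H+m_H+k)=O(k\Lambda^2H)$ passes, which does not change the order of the total. Finally, a pass uses $O(k^2L/\mu)$ evaluations, and $q=O(k\Lambda+\log(H/\eta))$. ∎

## 6. Examples of Applications

*Systems with saturating components.* Let

$$Q(u)=Q_0(u)+\sum_ia_i\phi_i(a_i^Tu),\qquad\sum_ia_ia_i^T\succeq I,$$

where $Q_0$ is monotone and Lipschitz, and the finitely many $\phi_i$ are nondecreasing, Lipschitz and continuously differentiable. Call component $i$ saturated at $u$ if $\phi_i'(a_i^Tu)<\mu$. Suppose that at each point near $B_{2R}$ at most $d$ components are saturated. Then $z^TQ'(u)z\ge\mu\|z\|^2$ for all $z$ orthogonal to the saturated $a_i$, and Lemma 1 applies. The method need not know the $a_i$, and the weak directions met at different points may together span $\mathbb R^n$.

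*Nonexpansive mappings.* Take $\Omega=\{0\}$, $Q=I-F$ and $L=2$, so that $r(u,4)=(u-F(u))/4$. Wherever $\|F'z\|\le\theta\|z\|$, we have $z^TQ'z\ge(1-\theta)\|z\|^2$. Lemma 1 and Theorem 2 therefore give the following result.

**Corollary 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point in $B_R$. Suppose that almost everywhere $F'$ has at most $d$ singular values greater than $\theta\in[0,1)$. Then a point with $\|x-F(x)\|\le\varepsilon$ can be found with*

$$O\Big(\frac{(d+1)^4}{1-\theta}\log^5\frac R\varepsilon\Big)$$

*evaluations of $F$.*

*Round constraint sets.* Let $Q$ be any monotone Lipschitz mapping, and let $\Omega$ be a product of $d$ Euclidean balls of radius $a$ centred at the origin. Then $h(u)=a\sum_i\|u_i\|$, where the $u_i$ are the blocks of $u$. Every $(d+1)$-dimensional disc in $B_{2R}$ has a diameter $[u-e,u+e]$ with $e_i^Tu_i=0$ for all $i$. Along it,

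$$h(u+e)+h(u-e)-2h(u)=2a\sum_i\Big(\sqrt{\|u_i\|^2+\|e_i\|^2}-\|u_i\|\Big)\ge\frac a{2R}\|e\|^2.$$

So Definition 1 holds with $k=d+1$ and $\mu=\min\{L,a/(4R)\}$. The least distance problems tested in [8] have $d=1$. They include instances with a singular matrix, which the linear convergence results of [8] do not cover.

**Concluding remark.** The proofs use only (2), (3) and the fact that $h$ is closed, proper and convex. They therefore also apply to classical and mixed variational inequalities, with the corresponding proximal residue. The linear dependence on $L/\mu$ in Theorem 2 is already necessary for $k=1$ and small $\varepsilon$ [17]. We do not claim that the other exponents are optimal, and we do not know whether a bound linear in $\log(R/\varepsilon)$ is possible with no dependence on $n$. The constants are large and the auxiliary computations are expensive, so the results bound the information needed to solve (1), not the running time.
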